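# Acyclic Graph Pattern Counting under Local Differential Privacy Beyond the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts of small trees are basic network statistics, and edge local differential privacy (edge-LDP) allows them to be estimated without a trusted curator. For a tree with $k$ edges and a graph with $N$ nodes and maximum degree $d$, Hu, Wang and Dong obtained error $\tilde O(\sqrt N d^k)$. Chen and Peng improved this to $\tilde O(\sqrt N d^{k-1})$, which is optimal as a function of $N$ and $d$. Both bounds charge every node as if it were a hub.

We give an unbiased, constant-round, pure edge-LDP mechanism whose error adapts to the input. With no prior information about the edges, it has error

$$\tilde O\Big(\min\Big\{\big(\textstyle\sum_v(\deg v+1)^{2k-2}\big)^{1/2},\ \sqrt N\,\lambda^h d^{k-1-h}\Big\}\Big),$$

where $\lambda$ is the spectral radius of the graph and $h$ is half the diameter of the pattern, rounded down. This saves the entire factor $\sqrt N$ on scale-free graphs, and a factor $d^{h/2}$ on graphs of bounded arboricity. We also prove lower bounds for arbitrarily many rounds. Up to logarithmic factors, the mechanism is optimal for every tree, degree distribution and spectral bound once $N$ is large enough. For paths, it is optimal for all values of $N$, $d$ and $\lambda$.

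## 1 Introduction

Counts of paths, stars and other trees describe how a network branches. The edges of a network are often sensitive, and often known only to their endpoints. Edge-LDP addresses this setting: each node randomizes what it reports, so that the full transcript hides any single edge.

Hu, Wang and Dong [15] gave a mechanism for every tree with $k$ edges, with error $\tilde O(\sqrt N d^k)$. It aggregates subtree counts over several rounds and uses random marks to prevent repeated nodes. Chen and Peng [6] then obtained $\tilde O(\sqrt N d^{k-1})$ for every connected pattern on $k+1$ vertices, and proved a matching worst-case lower bound.

In many networks, however, few nodes have degree near $d$, and the arboricity is far below $d$. To benefit from this, a mechanism must overcome two obstacles.

**Challenge 1. Keeping hub-sized noise from accumulating.** Any node might be adjacent to a hub, so every node adds noise on the scale of a hub's count. If the pattern has a fixed root, all $N$ nodes contribute products of such noise to the output.

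**Challenge 2. Excluding repeated nodes without losing accuracy.** With random marks, one mark decides the role of a hub in every copy of the pattern that contains it. The resulting sampling error can be as large as the count. Repetition reduces this error, but increases the noise at low-degree nodes.

We therefore ask:

*Can a single edge-LDP mechanism count any tree with an error that follows the actual degree sequence and spectral radius of the input?*

We show that it can. For Challenge 1, we rank the nodes privately and root each copy of the pattern at one of its highest-ranked nodes. When the root has rank about $n$, only $O(n)$ nodes can be roots, and the largest hubs can be left out of the computation. For Challenge 2, we symmetrize the marks and repeat about $d$ times. This multiplies the noise by about $\sqrt d$, which the aggregation absorbs because $\sqrt d\le\lambda$.

| Input and pattern | Our error, up to logarithms | Matching lower bound |
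|---|---|---|
| Any graph, any tree | $\Psi_T(G)$, defined in Section 4 | Theorem 7.3, if $d^{h+1}$ nodes have degree $\ge d/2$ |
| Power law with exponent $\le 2k-1$, any tree | $d^{k-1}+\sqrt N$ | not claimed |
| Spectral radius $\lambda$, any tree | $\sqrt N\lambda^hd^{k-1-h}$ | if $N\ge d(d/\lambda)^{2h-2}$ |
| Arboricity $\kappa$, any tree | $\sqrt N d^{k-1}(\kappa/d)^{h/2}$ | if $N\ge d(d/\kappa)^{h-1}$ |
| Spectral radius $\lambda$, path | $\min\{\sqrt N\lambda^hd^{k-1-h},\,N\sqrt d\,\lambda^{k-2}\}$ | for all $N,d,\lambda$ |

*Table 1. Results for trees with $k$ edges and $h=\lfloor\operatorname{diam}(T)/2\rfloor$. The best earlier guarantee for general trees and paths is $\sqrt N d^{k-1}$ [6]. We treat $k$, $\varepsilon$ and the failure probability as constants. The lower bounds allow constant-factor changes in the graph parameters.*

We make three contributions.

1. We give an unbiased $\varepsilon$-edge-LDP mechanism with $k^2+2k$ rounds and error $\tilde O(\Psi_T(G))$ on every graph (Theorem 6.3). The quantity $\Psi_T(G)$ never exceeds $\sqrt N d^{k-1}$ and satisfies the bounds in Table 1 (Lemma 4.2).
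2. We determine the optimal error in terms of $N$, $d$ and $\lambda$, for every tree when $N\ge d^h$ and for paths without restriction (Theorem 7.2). Unlike the rate in terms of $N$ and $d$ alone, it depends on the shape of the tree.
3. On graphs with enough nodes of near-maximum degree, we show that no guarantee based on the degree sequence and spectral radius can improve on $\Psi_T(G)$ (Theorem 7.3).

We use more rounds than [6, 15] and more communication than [15]. Section 6.3 gives the costs, and a variant with near-linear communication that still improves the error of [15].

## 2 Related Work

Imola, Murakami and Chaudhuri [16] studied stars and triangles under edge-LDP, and Eden et al. [8] proved lower bounds for triangles. Suppakitpaisarn et al. [18] counted general patterns in one round. Betzer et al. [4] counted walks over several rounds, using clipping to limit large values.

The closest works are [15] and [6]. From [15] we take the private form of Yannakakis's recursion [20], in which noise is calibrated to the largest previously published value. That paper also uses random marks and suggests averaging repeated runs. Our symmetrized marking is the original color-coding criterion of Alon, Yuster and Zwick [1]. Chen and Peng [6] also average $d$ repetitions, within a different algorithm based on hashing and predicted adjacency matrices. Their algorithm covers cyclic patterns, and its guarantee is stated in terms of a public degree bound.

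Finer guarantees are known for particular patterns. Stars can be counted from noisy degrees alone [13], with variance governed by a degree moment. Degeneracy has been exploited for triangles and odd cycles [14, 17]. Without privacy, ordering or splitting nodes by degree is a classical idea [2, 7].

Pure-DP substitutes for Gaussian releases appear in Hardt and Talwar [11] and in [6, Section 4.3]. Fitzsimons [10] obtains pure privacy from a distance-penalized envelope of distributions. Lemma 3.1 is a tool of this kind, proved in the form we need.

Our lower bounds use posterior independence, as in [3, 5], and Erdős's antichain argument [9]. Hiding private bits in a matching is a device used in [16].

## 3 Preliminaries

### 3.1 Notations

Let $G$ be a simple graph on a node set $V$, with $N\ge2$ nodes, $M$ edges and adjacency matrix $A$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $U\subseteq V$, the matrix $A_U$ is $A$ with all rows and columns outside $U$ set to zero.

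Let $D_n$ be the larger of $1$ and the $n$-th largest degree. Put

$$d=D_1,\qquad \lambda=\max\{1,\|A\|\},\qquad \lambda_n=\min\{\lambda,D_n\}.$$

Since $\sqrt d\le\lambda\le d$, we have

$$\sqrt{D_n}\le\lambda_n\le D_n. \tag{1}$$

A graph of arboricity $\kappa\ge1$ has $\lambda\le2\sqrt{\kappa d}$ (see [12]). Indeed, $A$ is the sum of a matrix and its transpose, where that matrix has row sums at most $\kappa$ and column sums at most $d$.

Throughout, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. We write $x\lesssim y$ if $x\le(C\log(N/\beta)/\varepsilon)^C\,y$ for a constant $C=C(k)$. When a hypothesis uses $\lesssim$, the constant in the conclusion may depend on the constant in the hypothesis. All our inductions have $O(k)$ steps.

### 3.2 Graph Pattern Counting

The pattern is a tree $T$ with $k\ge2$ edges and vertices $0,\dots,k$. We put $h=\lfloor\operatorname{diam}(T)/2\rfloor$. As in [15], patterns have *vertices* and input graphs have *nodes*.

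A *homomorphism* is an edge-preserving map from vertices to nodes. An *embedding* is an injective homomorphism. We estimate the number $Q_T(G)$ of embeddings. Dividing by $|\operatorname{Aut}(T)|$ gives the number of copies of $T$.

### 3.3 Local Differential Privacy

In each round, a node publishes a message computed from its neighbor list, its own coins and the earlier messages. The analyzer may also publish random bits, and it computes the output from the transcript.

A mechanism is *$\varepsilon$-edge-LDP* if changing one edge changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$. Privacy parameters add under adaptive composition.

### 3.4 A Useful Noise Distribution

We need vector noise whose size in each direction does not grow with the dimension.

**Lemma 3.1.** *Let $z_1,\dots,z_N\in\mathbb R^J$ have norm at most $1$. Let $\varepsilon_0\in(0,1]$ and $\sigma=4\sqrt{2\ln(2N)}/\varepsilon_0$. There is a probability density $\mu$ on $\mathbb R^J$ such that:*

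1. *$\mu(x)=\mu(-x)$ for all $x$.*
2. *$\mu(x\pm z_u)\le e^{\varepsilon_0}\mu(x)$ for all $x$ and $u$.*
3. *For independent $\eta_v\sim\mu$, fixed vectors $y_v$ and $s>0$,*
$$\Pr\Big[\big|\textstyle\sum_v\langle y_v,\eta_v\rangle\big|>s\sigma\big(\sum_v\|y_v\|^2\big)^{1/2}\Big]\le2e^{3-s}.$$

Let $\mathcal I$ be the set of powers of two in $[1,N]$. We always take $\varepsilon_0=\varepsilon/(4k(k+1)|\mathcal I|)$, so $\sigma\lesssim1$. Appendix A contains all proofs.

## 4 An Instance-Dependent Error Bound

An *arc* $f=(a,b)$ is an ordered pair of adjacent vertices of $T$. Its *branch* $T_f$ consists of the edge $ab$ and the component of $T-ab$ containing $b$, with all edges directed away from $a$. The *children* of $f$ are the arcs $(b,c)$ with $c\ne a$, and they form the set $\mathcal C(f)$. An arc without children is *pendant*.

Let $H_f(v)$ count the homomorphisms from $T_f$ to $G$ that send $a$ to $v$. Then

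$$H_f(v)=\sum_uA_{vu}\prod_{g\in\mathcal C(f)}H_g(u). \tag{2}$$

Let $H_f^*(n)$ be the $n$-th largest entry of $H_f$. For each rank $n\in\{1,\dots,N\}$, define recursively

$$P_f=\prod_{g\in\mathcal C(f)}B_g,\qquad B_f=\min\big\{D_nP_f,\ \max\{\lambda_nP_f,\ H_f^*(n)\}\big\}. \tag{3}$$

We suppress the dependence on $n$. Thus $B_f$ is the branch count at rank $n$, clamped so that the *effective degree* $\rho_f=B_f/P_f$ lies in $[\lambda_n,D_n]$. A pendant arc has $B_f=D_n$. Our error bound is

$$\Psi_T(G)=\max_{1\le n\le N}\Psi_n,\qquad \Psi_n=\sqrt n\,\max_{ab\in E(T)}P_{(a,b)}P_{(b,a)}. \tag{4}$$

Informally, a new edge between two nodes of rank $n$ can create about $P_{(a,b)}P_{(b,a)}$ copies of $T$. Among $n$ disjoint such edges, local privacy hides about $\sqrt n$.

For a subtree $F$ of $T$, let $|F|$ be its number of edges, and let $\partial F$ be the set of arcs $(a,c)$ with $a\in F$ and $c\notin F$.

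**Lemma 4.1.** *Fix $n$, and let $F$ be a subtree with $|F|\ge1$.*

- *(a) We have $\sqrt n\,\lambda_n^{|F|-1}\prod_{g\in\partial F}B_g\le\Psi_n$.*
- *(b) If $F\subseteq T_f$ contains the edge of $f$, then $\lambda_n^{|F|}\prod_{g\in\partial F\cap T_f}B_g\le B_f$.*

**Lemma 4.2.** *For every $G$ and $T$:*

- *(a) $\Psi_T(G)\le\max_n\sqrt n\,D_n^{k-1}\le\big(\sum_nD_n^{2k-2}\big)^{1/2}$.*
- *(b) $\Psi_T(G)\le\sqrt N\lambda^hd^{k-1-h}$.*
- *(c) If $T$ is a path, then $\Psi_T(G)\le N\sqrt d\,\lambda^{k-2}$.*

Suppose the degrees follow a power law, $D_n=O(1+d\,n^{-1/(\gamma-1)})$, with exponent $1<\gamma\le2k-1$. Then (a) gives $\Psi_T(G)=O(d^{k-1}+\sqrt N)$. This covers the scale-free range $2<\gamma\le3$ for every $T$. In the usual normalization $d=\Theta(N^{1/(\gamma-1)})$, the bound is $O(d^{k-1})$. Part (b) and $\lambda\le2\sqrt{\kappa d}$ give the arboricity bound in Table 1.

## 5 LDP Homomorphism Counting

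### 5.1 Multi-Round Aggregation with Lists

Our basic procedure runs $J$ counting jobs together. In job $j$, vertex $a$ must map into a public list $V_a^j\subseteq V$.

> **Algorithm 1: Aggregation.** The input is either $T$ with a root $r$, or a branch $T_{(r,b)}$, together with the lists.
>
> Direct the edges away from $r$. Process the arcs $f=(a,b)$ in depth-first post-order, one per round:
>
> 1. Define public vectors $Z_f(u)\in\mathbb R^J$ by $Z_f^j(u)=\mathbf 1\{u\in V_b^j\}\prod_{g\in\mathcal C(f)}X_g^j(u)$. Let $s_f=\max_u\|Z_f(u)\|$.
> 2. Each node $v$ publishes $X_f(v)=\sum_uA_{vu}Z_f(u)+s_f\eta_{f,v}$. Here $\eta_{f,v}$ is a fresh sample from Lemma 3.1 for the vectors $Z_f(u)/s_f$. If $s_f=0$, the node publishes $0$.
>
> Return $Y^j=\sum_{v\in V_r^j}\prod_fX_f^j(v)$, where $f$ ranges over the arcs of the input tree that leave $r$.

Let $\bar X$ and $\bar Y$ be the values obtained without noise. Then $\bar Y^j$ counts the homomorphisms that respect the lists of job $j$.

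For $U\subseteq V$, let $H_f^U$ be the branch count in the induced graph $G[U]$. We call $U$ *$n$-light for $f$* if $H_f^U(v)\lesssim B_f$ for all $v\in U$. Subsets of light sets are light. If $U$ is $n$-light for a pendant arc, then

$$G[U]\text{ has maximum degree}\lesssim D_n,\qquad\text{and hence}\qquad\|A_U\|\lesssim\lambda_n. \tag{5}$$

**Lemma 5.1.** *Algorithm 1 always satisfies $\mathbb E[Y^j]=\bar Y^j$. Suppose further that all lists lie in $U$ and that $J\lesssim D_n$. Then each of the following holds with probability at least $1-\beta$.*

- *(a) Let $f$ be a processed arc, and let $U$ be $n$-light for all arcs of $T_f$ other than $f$. Then $|X_f^j(v)-\bar X_f^j(v)|\lesssim B_f$ for all $j$ and all $v\in U$.*
- *(b) Let the input tree be $T$, let $U$ be $n$-light for all arcs, and let $|V_r^j|\le4kn$ for all $j$. Then $|\sum_j(Y^j-\bar Y^j)|\lesssim J\Psi_n$.*

### 5.2 Ranking the Nodes

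Lemma 5.1(a) lets us make a set light one arc at a time. We use fresh noise for each arc, because the choice of surviving nodes depends on the earlier noise.

> **Algorithm 2: Ranking.** For each $n\in\mathcal I$ in parallel, start with $U=V$. Take the $2k$ arcs $f$ in nondecreasing order of $|T_f|$, and for each:
>
> 1. Run Algorithm 1 on $T_f$, with one job and all lists equal to $U$.
> 2. Delete from $U$ its $n-1$ nodes with the largest values $X_f(v)$, or all its nodes if fewer remain.
>
> Let $S_n$ be the set of deleted nodes. The first run publishes noisy degrees. Let $R_n$ be the $n$-th largest of them, rounded up and clipped to $[1,N]$.

Put $U_n=V\setminus\bigcup_{n'\in\mathcal I,\,n'\le n}S_{n'}$, and put $U_{2n}=\emptyset$ for the largest $n\in\mathcal I$. In every execution,

$$V=U_1\supseteq U_2\supseteq U_4\supseteq\cdots,\qquad |U_n\setminus U_{2n}|\le4kn. \tag{6}$$

The size bound follows from $|S_{2n}|\le2k(2n-1)$, or from $N<2n$ at the last scale.

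**Lemma 5.2.** *With probability at least $1-\beta$, for every $n\in\mathcal I$ the set $U_n$ is $n$-light for all arcs, and $R_n\lesssim D_n\lesssim R_n$.*

## 6 LDP Acyclic Pattern Counting

### 6.1 Rooting Each Embedding by Rank

Given an embedding, let $n\in\mathcal I$ be the largest scale for which its image lies in $U_n$. Let $r$ be the first vertex mapped outside $U_{2n}$. This partitions the embeddings into classes $(n,r)$. Class $(n,r)$ consists exactly of the embeddings that respect the lists

$$V_a=U_{2n}\ \ (a<r),\qquad V_r=U_n\setminus U_{2n},\qquad V_a=U_n\ \ (a>r). \tag{7}$$

Let $Q_{n,r}$ be the size of this class. We count it with $T$ rooted at $r$.

### 6.2 Non-Private Counting with Symmetrized Marks

The analyzer draws $R$ independent, uniformly random markings $\chi_1,\dots,\chi_R:V\to\{0,\dots,k\}$. For each $i$ and each permutation $\pi$ of $\{0,\dots,k\}$, it creates a job with lists

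$$V_a^{(i,\pi)}=\{v\in V_a:\chi_i(v)=\pi(a)\}. \tag{8}$$

There are $J=(k+1)!\,R$ jobs. Within a job the lists are disjoint, so only embeddings are counted. The noise-free estimate is

$$\bar Q_{n,r}=\frac{(k+1)^{k+1}}{J}\sum_j\bar Y^j.$$

The mechanism of [15] uses a single permutation. With all permutations, an embedding is counted whenever its marks are distinct. Two embeddings that share only one node then become independent, which removes the largest term in the variance.

**Lemma 6.1.** *Fix the outcome of Algorithm 2. Then $\mathbb E[\bar Q_{n,r}]=Q_{n,r}$. If $U_n$ is $n$-light for all arcs, then $\operatorname{Var}(\bar Q_{n,r})\lesssim D_n\Psi_n^2/R$.*

### 6.3 Integrating DP

> **Algorithm 3: The mechanism $\mathcal M_T$.**
>
> 1. Run Algorithm 2.
> 2. For all classes $(n,r)$ in parallel, run Algorithm 1 on $T$ with root $r$ and the jobs (8), taking $R=R_n$. Set $\hat Q_{n,r}=(k+1)^{k+1}J^{-1}\sum_jY^j$.
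> 3. Output $\sum_{n,r}\hat Q_{n,r}$.

The parameters of the mechanism are $T$, $N$ and $\varepsilon$. It never computes $\lambda$ or $\Psi_T(G)$.

**Theorem 6.2.** *The mechanism $\mathcal M_T$ runs in $k^2+2k$ rounds and is $\varepsilon$-edge-LDP.*

**Theorem 6.3 (Main theorem).** *For every graph $G$, we have $\mathbb E[\mathcal M_T(G)]=Q_T(G)$. With probability at least $1-\beta$,*

$$|\mathcal M_T(G)-Q_T(G)|\ \lesssim\ \frac{\Psi_T(G)}{\sqrt\beta}\ \le\ \frac1{\sqrt\beta}\min\Big\{\big(\textstyle\sum_nD_n^{2k-2}\big)^{1/2},\ \sqrt N\lambda^hd^{k-1-h}\Big\}.$$

**Communication and computation analysis.** With high probability, each node publishes $\tilde O(d)$ numbers. The density in Lemma 3.1 depends on all the vectors $Z_f(u)$, so a node reads $\tilde O(Nd)$ numbers. We assume exact sampling from this explicit density and do not bound its running time.

Two variants use standard noise. In both, a node needs only its list memberships, the scale $s_f$ and its neighbors' vectors. As in [15], neighbors send these vectors to each other directly.

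- *Gaussian noise* satisfies properties 1 and 3 of Lemma 3.1, which are all that the accuracy proof uses. It gives $(\varepsilon,\delta)$-edge-LDP with error $\tilde O(\Psi_T(G))$, and total communication and time $\tilde O(d(M+N))$. Here $\tilde O$ also hides powers of $\log(1/\delta)$.
- *One repetition* ($R=1$) makes $J$ constant. Independent Laplace coordinates of scale $\sqrt J/\varepsilon_0$ then satisfy all three properties with $\sigma=2\sqrt J/\varepsilon_0$. This variant is $\varepsilon$-edge-LDP, with communication and time $\tilde O(M+N)$. By Lemma 6.1 and the proof of Theorem 6.3, its error is $\tilde O(\sqrt d\,\Psi_T(G))$, which is at most $\tilde O(\sqrt N d^{k-1/2})$.

## 7 Lower Bounds

A family of graphs *forces error $\mathcal E$* if every $\varepsilon$-edge-LDP mechanism, with any number of rounds, has error at least $\mathcal E/8$ with probability at least $1/4$ on some member of the family.

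**Lemma 7.1.** *Let $e_1,\dots,e_m$ be node-disjoint non-edges of a graph $G_0$, with $Q_T(G_0+e_i)-Q_T(G_0)\ge\Delta>0$ for all $i$. The graphs obtained by adding subsets of these pairs to $G_0$ force error $\sqrt m\,\Delta$.*

In the next theorem, $N$, $d$ and $\lambda$ are free parameters.

**Theorem 7.2.** *Let $N,d,\lambda$ be powers of $4$ with $1\le\sqrt d\le\lambda\le d\le N$. Consider the graphs with $(k+1)N$ nodes, maximum degree at most $kd$ and spectral radius at most $k\lambda$.*

- *(a) If $N\ge d(d/\lambda)^{2h-2}$, they force error $\sqrt N\lambda^hd^{k-1-h}$. Those of arboricity at most $k\lambda^2/d$ already do so.*
- *(b) If $T$ is a path, they force error $\min\{\sqrt N\lambda^hd^{k-1-h},\,N\sqrt d\,\lambda^{k-2}\}$.*

The condition in (a) always holds when $N\ge d^h$.

We next show that $\Psi_T(G)$ itself is a lower bound. Say that $G$ *dominates* $G'$ if $G'$ has $(k+1)N$ nodes, has spectral radius at most $2k\lambda$, and satisfies

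$$|\{v:\deg_{G'}v>2kt\}|\le2k\,|\{n:D_n>t\}|\qquad\text{for all }t\ge0.$$

Thus the size, spectral radius and entire degree sequence of $G'$ are bounded by those of $G$, up to constants.

**Theorem 7.3.** *Let $G$ be any graph.*

- *(a) The graphs dominated by $G$ force error $\Psi_n$ for every rank $n\ge\lambda_n$.*
- *(b) If at least $d^{h+1}$ nodes of $G$ have degree at least $d/2$, they force error $\Psi_T(G)$.*

The hypothesis of (b) holds for every fixed, finitely supported degree distribution once $N$ is large enough.

## 8 Future Work

Theorem 7.3 gives optimality over graphs with comparable statistics, rather than on each individual graph. It also leaves a gap when the maximum in (4) is attained only at ranks $n<\lambda_n$. We do not know the optimal error for general trees in that regime. Other open problems are to attain $\tilde O(\Psi_T(G))$ with near-linear communication, and to find an analogue of $\Psi_T$ for cyclic patterns.

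## Appendix A. Proofs

### Proof of Lemma 3.1

We use Vitale's inequality [19]. For a compact set $L\subset\mathbb R^J$ and a standard Gaussian vector $\zeta$, it states that

$$\mathbb E\exp\max_{y\in L}\big(\langle\zeta,y\rangle-\|y\|^2/2\big)\le\exp\mathbb E\max_{y\in L}\langle\zeta,y\rangle.$$

Let $\mathcal K$ be the convex hull of the vectors $\pm z_u$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. For real $m\ge0$, define

$$\varphi_m(x)=\max_{y\in m\mathcal K}\varphi(x-y),\qquad \tilde\mu(x)=\int_0^\infty\varepsilon_0e^{-\varepsilon_0m}\varphi_m(x)\,\mathrm dm.$$

We have $\mathbb E\max_{y\in\mathcal K}\langle\zeta,y\rangle\le\sqrt{2\ln(2N)}$. Vitale's inequality for $L=m\mathcal K/\sigma$ therefore gives $1\le\int\varphi_m\le e^{\varepsilon_0m/4}$. Hence $1\le\int\tilde\mu<\infty$. Let $\mu$ be $\tilde\mu$ normalized.

Property 1 follows from $\mathcal K=-\mathcal K$. Property 2 follows from $\varphi_m(x\pm z_u)\le\varphi_{m+1}(x)$, by shifting $m$ in the integral.

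For property 3, let $\|t\|=1/\sigma$, which is at most $\varepsilon_0/4$. For $y\in m\mathcal K$, completing the square gives

$$e^{\langle t,x\rangle}\varphi(x-y)=e^{\langle t,y\rangle+1/2}\varphi(x-\sigma^2t-y)\le e^{\varepsilon_0m/4+1/2}\varphi_m(x-\sigma^2t).$$

Maximizing over $y$ and integrating, we obtain for $\eta\sim\mu$

$$\mathbb E\cosh\langle t,\eta\rangle=\mathbb Ee^{\langle t,\eta\rangle}\le\sqrt e\int_0^\infty\varepsilon_0e^{-\varepsilon_0m/2}\,\mathrm dm<4.$$

For $0\le\alpha\le1$ we have $\cosh(\alpha x)-1\le\alpha^2(\cosh x-1)$. Thus $\mathbb Ee^{\alpha\langle t,\eta\rangle}\le1+3\alpha^2\le e^{3\alpha^2}$. If $\sum_v\|y_v\|^2=1$, independence gives $\mathbb E\exp(\pm\sigma^{-1}\sum_v\langle y_v,\eta_v\rangle)\le e^3$. Markov's inequality completes the proof. ∎

### Proof of Lemma 4.1

Unrolling (3) gives $B_f=\prod_{g\in T_f}\rho_g$. Consequently, $P_{(a,b)}P_{(b,a)}$ is the product of $\rho_g$ over the $k-1$ edges other than $ab$, each directed away from $ab$.

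For (a), choose any edge $ab$ of $F$. Each other edge of $F$ contributes at least $\lambda_n$ to this product. The edges outside $F$ contribute exactly $\prod_{g\in\partial F}B_g$. For (b), split $\prod_{g\in T_f}\rho_g$ in the same way. ∎

### Proof of Lemma 4.2

(a) Use $\rho_g\le D_n$ and $nD_n^{2k-2}\le\sum_iD_i^{2k-2}$.

(b) Let $m_f=|T_f|$, let $t_f$ be the height of $T_f$, and put $\theta=\sqrt{N/n}\ge1$. Both $B_g$ and all entries of $H_g$ are at most $d^{m_g}$.

In (2), bound a tallest child in Euclidean norm and the other children entrywise. Starting from $\|A\mathbf 1\|\le\lambda\sqrt N$, induction gives $\|H_f\|\le\sqrt N\lambda^{t_f}d^{m_f-t_f}$. Therefore $H_f^*(n)\le\theta\lambda^{t_f}d^{m_f-t_f}$. The same induction in (3) now gives

$$P_f\le\theta\lambda^{t_f-1}d^{m_f-t_f},\qquad B_f\le\theta\lambda^{t_f}d^{m_f-t_f}. \tag{9}$$

Every edge $ab$ has an orientation $f$ with $t_f-1\ge h$. Otherwise all vertices would be within distance $h-1$ of $\{a,b\}$, and the diameter would be at most $2h-1$. The opposite arc $f'$ has $P_{f'}\le d^{k-m_f}$. Since $\lambda\le d$,

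$$\sqrt n\,P_fP_{f'}\le\sqrt N\lambda^{t_f-1}d^{k-t_f}\le\sqrt N\lambda^hd^{k-1-h}.$$

(c) For a path, $H_f=A^{m_f}\mathbf 1$. By Cauchy–Schwarz, each entry is at most $\sqrt d\cdot\lambda^{m_f-1}\sqrt N=\theta'\lambda^{m_f}$, where $\theta'=\sqrt{Nd}/\lambda\ge1$. So (9) also holds with $\theta'$ in place of $\theta$. Using $\theta$ for one arc and $\theta'$ for its opposite gives $\Psi_n\le\sqrt n\,\theta\theta'\lambda^{k-1}=N\sqrt d\,\lambda^{k-2}$. ∎

### Proof of Lemma 5.1

*Decomposing the error.* Start from the noise-free computation, and switch on the realized noise terms $s_e\eta_{e,v}$ one arc $e$ at a time, in processing order. The error is the sum of the resulting increments. Write $\xi^j(u)=s_e\eta^j_{e,u}$.

Let $F$ be a downward path $a_0,\dots,a_{m+1}$ whose last arc is $e$. A *side arc* is a downward arc that leaves some $a_i$, $i\le m$, and is not on $F$. In post-order, the branch of a side arc $g$ lies entirely before $e$ or entirely after it. So when $e$ is switched on, the current value $X'_g$ is either the published value $X_g$ or the noise-free value $\bar X_g$.

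Let $W_i^j$ be the diagonal matrix with entries

$$W_i^j(u,u)=\mathbf 1\{u\in V_{a_i}^j\}\prod_{\text{side arcs }g\text{ at }a_i}X'^{\,j}_g(u).$$

For $f=(a_0,a_1)$, the increment of the vector $X_f^j$ is

$$AW_1^j\,AW_2^j\cdots AW_m^j\,\xi^j. \tag{10}$$

For $a_0=r$, the increment of $Y^j$ is

$$\mathbf 1^{\top}W_0^j\,AW_1^j\cdots AW_m^j\,\xi^j. \tag{11}$$

The matrices $W_i^j$ and the scale $s_e$ are determined before the $\eta_{e,v}$ are drawn. By symmetry of the noise, (11) has conditional mean zero. It is integrable, because property 3 of Lemma 3.1 bounds all conditional moments of the $\eta$'s uniformly. Hence $\mathbb E[Y^j]=\bar Y^j$.

Now apply property 3, conditionally on the past, to every entry of (10) and to the sum of (11) over $j$. There are $O(k^2NJ)$ such quantities. With probability at least $1-\beta$, each is $\lesssim s_e$ times the Euclidean norm of the coefficients that multiply $\xi$. We work on this event.

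*Part (a).* We induct on $|T_f|$. Let $g\ne f$ be an arc of $T_f$, and let $u\in U$. Lightness gives $0\le\bar X_g^j(u)\le H_g^U(u)\lesssim B_g$. The induction hypothesis then gives $|X_g^j(u)|\lesssim B_g$. Since $Z_e$ vanishes outside $U$, every arc $e$ of $T_f$ satisfies

$$s_e\lesssim\sqrt J\,P_e\lesssim\lambda_nP_e, \tag{12}$$

where the last step uses $J\lesssim D_n$ and (1).

Consider the entry of (10) at $v\in U$. The matrices $W_i^j$ are supported on $U$, so each $A$ may be replaced by $A_U$. If $m\ge1$, then $T_f$ has a pendant arc other than $f$, and (5) applies. The coefficient vector therefore has norm $\lesssim\lambda_n^m\prod_gB_g$, where $g$ ranges over the side arcs at $a_1,\dots,a_m$. For $m=0$ it has norm $1$.

These side arcs, together with the children of $e$, form $\partial F\cap T_f$. By (12) and Lemma 4.1(b), the increment is

$$\lesssim\lambda_n^{m+1}\prod_{g\in\partial F\cap T_f}B_g\le B_f.$$

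Summing over the arcs $e$ of $T_f$ proves (a).

*Part (b).* Part (a) now applies to every processed arc, so $|X'^{\,j}_g(u)|\lesssim B_g$ on $U$. The matrix $W_0^j$ has at most $4kn$ nonzero entries. For each $j$, the coefficient vector in (11) thus has norm $\lesssim\sqrt n\,\lambda_n^m\prod_gB_g$, where $g$ ranges over all side arcs.

Concatenating the $J$ coefficient vectors multiplies this bound by $\sqrt J$. Using $s_e\lesssim\sqrt JP_e$ and Lemma 4.1(a), the increment of $\sum_jY^j$ is

$$\lesssim J\sqrt n\,\lambda_n^m\prod_{g\in\partial F}B_g\le J\Psi_n.$$

Summing over $e$ proves (b). ∎

### Proof of Lemma 5.2

We give each of the $O(k\log N)$ events below an equal share of the failure probability. Fix $n\in\mathcal I$.

The first arc is pendant, and its run has $s_f=1$. All noisy degrees therefore have error $\lesssim1$, and so $|R_n-D_n|\lesssim1$. Both numbers are at least $1$, which gives $R_n\lesssim D_n\lesssim R_n$.

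We show by induction that $U$ is light for each arc once that arc has been handled. Let $U$ be the current set when $f$ is reached. The other arcs of $T_f$ have smaller branches, so $U$ is light for them. Conditionally on the past, Lemma 5.1(a) gives $|X_f(v)-H_f^U(v)|\le\tau$ on $U$, for some $\tau\lesssim B_f$.

Suppose that $v$ survives the deletion. Then at least $n$ nodes $u\in U$, including $v$, have $X_f(u)\ge X_f(v)$. Each of them has $H_f(u)\ge H_f^U(u)\ge H_f^U(v)-2\tau$. Hence

$$H_f^U(v)\le H_f^*(n)+2\tau.$$

If $H_f^*(n)\le B_f$, this proves lightness for $f$. Otherwise $f$ is not pendant, and (3) gives $B_f=D_nP_f$. In that case, apply (2) in $G[U]$. By (5) and lightness for the children, $H_f^U(v)\lesssim D_nP_f=B_f$.

Thus $V\setminus S_n$ is light for all arcs, and so is its subset $U_n$. ∎

### Proof of Lemma 6.1

For one marking, let $I_\phi$ indicate that the nodes of the embedding $\phi$ have distinct marks. Its mean is $p=(k+1)!/(k+1)^{k+1}$. The estimate $\bar Q_{n,r}$ is the average of $R$ independent copies of $p^{-1}\sum_\phi I_\phi$, where $\phi$ ranges over class $(n,r)$. It is therefore unbiased.

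If two embeddings share at most one node, their indicators are independent. Indeed, given the mark of the shared node, they depend on disjoint sets of marks, and each still has mean $p$.

For vertices $a\ne b$, let $K_{ab}(u,v)$ count the homomorphisms that respect (7) and send $a$ to $u$ and $b$ to $v$. The number of ordered pairs of embeddings that share at least two nodes is at most

$$\sum_{a\ne b}\ \sum_{a'\ne b'}\langle K_{ab},K_{a'b'}\rangle\le(k+1)^4\max_{a\ne b}\|K_{ab}\|_F^2.$$

Each such pair has covariance at most $1$. It remains to show that $\|K_{ab}\|_F\lesssim\sqrt{D_n}\,\Psi_n$.

Write $U=U_n$. Let $c$ be the lowest common ancestor of $a$ and $b$. By symmetry, assume $b\ne c$. Let $F$ be the union of the three edge-disjoint paths from $c$ to $r$, $a$ and $b$.

For $x\in F$, let $W_x$ be the diagonal matrix whose entry at $u$ is $\mathbf 1\{u\in V_x\}\prod_g\bar X_g(u)$. Here $g$ ranges over the arcs of $\partial F$ that leave $x$, and $\bar X$ is computed with the lists (7). By lightness,

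$$\prod_{x\in F}\|W_x\|\lesssim\prod_{g\in\partial F}B_g.$$

For $z\in\{r,a,b\}$, let $c,x_1,\dots,x_\ell=z$ be the path from $c$ to $z$. Put $L_z=A_UW_{x_1}\cdots A_UW_{x_\ell}$, with $L_z=I$ if $z=c$. Summing over the image of $c$ gives

$$K_{ab}=L_a^{\top}\operatorname{diag}(y)\,L_b,\qquad y=W_cL_r\mathbf 1.$$

It follows that

$$\|K_{ab}\|_F\le\|L_a\|\cdot\|y\|\cdot\max_u\|\text{row }u\text{ of }L_b\|.$$

In $y$, the matrix applied directly to $\mathbf 1$ is $W_r$, and (6) gives $\|W_r\mathbf 1\|\le\sqrt{4kn}\,\|W_r\|$. The first factor of $L_b$ is $A_U$, whose rows have norm $\lesssim\sqrt{D_n}$ by (5). Each of the other $|F|-1$ factors $A_U$ has operator norm $\lesssim\lambda_n$. By Lemma 4.1(a),

$$\|K_{ab}\|_F\lesssim\sqrt{D_n}\,\sqrt n\,\lambda_n^{|F|-1}\prod_{g\in\partial F}B_g\le\sqrt{D_n}\,\Psi_n.\qquad∎$$

### Proof of Theorem 6.2

The two branches of an edge have $k+1$ edges in total. Algorithm 2 therefore takes $k(k+1)$ rounds. The counting step takes $k$ more.

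At each scale, a node makes $k(k+1)$ releases for ranking and $k(k+1)$ releases for counting. Fix the transcript before a release. All lists and all vectors $Z_f(u)$ are then fixed. Changing an edge $uv$ shifts the mean of $X_f(v)$ by $\pm Z_f(u)$, shifts the mean of $X_f(u)$ by $\pm Z_f(v)$, and affects no other node.

By property 2 of Lemma 3.1, each affected release costs $\varepsilon_0$. Composition gives a total of $4k(k+1)|\mathcal I|\varepsilon_0=\varepsilon$. ∎

### Proof of Theorem 6.3

For every outcome of Algorithm 2, the classes partition the embeddings. Lemmas 5.1 and 6.1 show that $\hat Q_{n,r}$ has conditional mean $Q_{n,r}$. The output is therefore unbiased.

With probability at least $1-\beta/2$, the conclusion of Lemma 5.2 holds. Condition on such an outcome, and put $\beta'=\beta/(4(k+1)|\mathcal I|)$. Fix a class $(n,r)$.

Since $D_n\lesssim R_n$, Lemma 6.1 and Chebyshev's inequality give $|\bar Q_{n,r}-Q_{n,r}|\lesssim\Psi_n/\sqrt{\beta'}$, except with probability $\beta'$.

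Since $J\lesssim D_n$, and by (6), Lemma 5.1(b) applies for every choice of markings. It gives $|\hat Q_{n,r}-\bar Q_{n,r}|\lesssim\Psi_n$, except with probability $\beta'$.

Take a union bound and sum over the $(k+1)|\mathcal I|$ classes. This proves the first inequality. The second is Lemma 4.2. ∎

### Proof of Lemma 7.1

Choose $x\in\{0,1\}^m$ uniformly, and let $G_x=G_0+\{e_i:x_i=1\}$. Every embedding in $G_0+e_i$ that uses $e_i$ persists in all supergraphs. So raising any bit of $x$ increases $Q_T(G_x)$ by at least $\Delta$. Consequently, the inputs whose counts lie in a half-open interval of length $\Delta$ form an antichain.

Treat the two endpoints of $e_i$ as one party holding $x_i$. Given the earlier messages, each message depends on the input and coins of a single party. Hence the bits $x_i$ remain independent conditionally on the transcript. By privacy and Bayes' rule, each has posterior odds in $[e^{-\varepsilon},e^\varepsilon]$, and so has posterior mean in $[1/4,3/4]$.

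Fix the transcript, and with it the output. Each posterior bit can be generated by using a fair coin with probability $1/2$, and a suitably biased coin otherwise. Let $m'\sim\operatorname{Bin}(m,1/2)$ be the number of fair bits. Condition on their positions and on the values of the other bits.

By Sperner's theorem, a given half-open interval of length $\Delta$ contains $Q_T(G_x)$ with probability at most

$$2^{-m'}\binom{m'}{\lfloor m'/2\rfloor}\le(m'+1)^{-1/2}.$$

We have $\mathbb E[1/(m'+1)]\le2/(m+1)$. So, for an integer $s\ge1$, the error is below $s\Delta/2$ with probability at most $s\sqrt{2/(m+1)}$.

If $m\ge4$, take $s=\lfloor\sqrt m/2\rfloor$, which makes this probability less than $3/4$. If $m<4$, take $s=1$. Then $m'\ge1$ with probability at least $1/2$, and in that case Sperner's bound is at most $1/2$. The probability is thus at most $3/4$ again.

In both cases $s\ge\sqrt m/4$. Averaging over $x$ gives the claim. ∎

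### Proof of Theorem 7.2

In this proof and the next, the graph has one part for each vertex of $T$ and one bipartite graph for each edge of $T$. A distinguished edge $ab$ carries the optional matching of Lemma 7.1. Homomorphisms that send each vertex into its own part are embeddings. Maximum degree, spectral radius and arboricity are subadditive over the $k$ bipartite graphs. We pad each part to $N$ nodes with isolated nodes.

Put $q=d/\lambda$ and $\kappa=\lambda^2/d$. Choose $ab$ to be a middle edge of a longest path, so that all vertices are within distance $h$ of $\{a,b\}$. Let $n\in[\kappa,N]$ be a power of $4$, to be chosen below. A vertex at distance $t$ from $\{a,b\}$ receives a part of size

$$n_t=\min\{N,nq^{2t}\}.$$

The number $w_t=\sqrt{n_{t+1}/n_t}$ is a power of two in $[1,q]$. Also $n_t\ge\kappa$ and $n_{t+1}\ge\min\{N,\kappa q^2\}=d$, so $n_tn_{t+1}\ge\lambda^2$.

Join adjacent parts at distances $t$ and $t+1$ by $\sqrt{n_tn_{t+1}}/\lambda$ disjoint complete bipartite graphs, with $\lambda/w_t$ nodes on the inner side and $\lambda w_t$ on the outer side. All these numbers are positive integers. Each such layer has spectral radius $\lambda$ and maximum degree $\lambda w_t\le d$.

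The optional matching is a perfect matching between the parts of $a$ and $b$, and has $n$ edges. In Lemma 7.1 we may take $\Delta$ to be the product of $\lambda w_t$ over the other $k-1$ edges of $T$.

(a) Take $n=N/q^{2h}$. The hypothesis is equivalent to $n\ge\kappa$. Then $w_t=q$ for all $t<h$, so each layer has arboricity at most $\lambda/q=\kappa$, and $\Delta=d^{k-1}$. Thus $\sqrt n\,\Delta=\sqrt N\lambda^hd^{k-1-h}$.

(b) The ends of the path are at distances $h$ and $i=k-1-h\le h$ from $\{a,b\}$. Take $n=\max\{\kappa,N/q^{2i}\}$. Both end parts have size $N$, so on each side of $ab$ the numbers $w_t$ multiply to $\sqrt{N/n}$. Hence $\Delta=\lambda^{k-1}N/n$, and

$$\sqrt n\,\Delta=\sqrt N\lambda^{k-1}\min\{q^i,\sqrt{N/\kappa}\}=\min\{\sqrt N\lambda^hd^{k-1-h},\ N\sqrt d\,\lambda^{k-2}\}.\qquad∎$$

### Proof of Theorem 7.3

(a) Let $ab$ attain the maximum in $\Psi_n$, and direct the other edges away from it. Call an arc $g$ *flat* if $B_g>H_g^*(n)$. By (3), a flat arc has $\rho_g=\lambda_n$. Let $F$ be the maximal subtree containing $ab$ whose other edges are all flat. Then

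$$P_{(a,b)}P_{(b,a)}=\lambda_n^{|F|-1}\prod_{g\in\partial F}B_g,\qquad B_g\le H_g^*(n)\ \text{ for }g\in\partial F.$$

Make every part a copy of $V$. In the part of each vertex of $F$, designate $n$ nodes as *terminals*. Add edges as follows.

- On $ab$, put an optional perfect matching between the terminals.
- On every other edge of $F$, put a $\lceil\lambda_n\rceil$-regular bipartite graph between the terminals. One exists because $n\ge\lambda_n$.
- On every edge of a branch $T_g$ with $g\in\partial F$, put the bipartite double cover of $G$, which has biadjacency matrix $A$. On the first edge of the branch, relabel the side belonging to $F$ so that the terminals are $n$ nodes with the largest values of $H_g$.

Each matching edge extends to $\lceil\lambda_n\rceil^{|F|-1}$ maps of $F$ into terminals. Each of these extends along every branch $T_g$, $g\in\partial F$, in at least $B_g$ ways. Lemma 7.1 thus applies with $m=n$ and $\Delta=P_{(a,b)}P_{(b,a)}$, and the family forces error $\Psi_n$.

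It remains to check domination. Each of the $k$ bipartite graphs is either a double cover of $G$, or has at most $2n$ non-isolated nodes, all of degree at most $2\lambda_n$. In both cases its spectral radius is at most $2\lambda$.

In both cases it also has at most $2|\{i:D_i>t\}|$ nodes of degree greater than $2t$. This is immediate for a double cover. In the second case, such a node exists only if $D_n>t$, and then $n\le|\{i:D_i>t\}|$. A node of total degree greater than $2kt$ has degree greater than $2t$ in one of the $k$ graphs. Domination follows.

(b) By (a), we may assume that $\Psi_T(G)=\Psi_n$ for some $n<\lambda_n\le d$. Then $\Psi_T(G)\le\sqrt d\,d^{k-1}$.

Choose $ab$ as in the proof of Theorem 7.2. Give a vertex at distance $t$ from $\{a,b\}$ a part of size $d^{t+1}\le N$, and join consecutive parts by disjoint stars with $d$ leaves. Lemma 7.1 applies with $m=d$ and $\Delta=d^{k-1}$, so this family forces error $\sqrt d\,d^{k-1}$.

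These graphs have spectral radius at most $k\sqrt d\le k\lambda$, maximum degree at most $kd$, and at most $(k+1)d^{h+1}$ non-isolated nodes. A degree can exceed $2kt$ only if $t<d/2$. In that case the hypothesis gives $|\{i:D_i>t\}|\ge d^{h+1}$. Hence $G$ dominates all of them. ∎
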